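# Bregman Learning Grows Residual Networks of Worst-Case Optimal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments of Bungert, Roith, Tenbrinck and Burger suggest that the sparse training algorithm *LinBreg* can choose the architecture of a neural network. We prove that it can choose the depth. We consider residual networks whose state is the prediction and whose blocks start as identical copies of the identity, and we give the $l$-th block a threshold proportional to $\sqrt l$. All blocks are trained simultaneously on the loss at the output. The blocks are assumed smooth, and the step size and gradient noise sufficiently small.

For every data distribution with bounded initial loss, LinBreg uses $O(\varepsilon^{-2})$ blocks before the first-order gain of any fixed additional block, averaged over the iterations, is at most $\varepsilon$. If some block has a uniform weak learning edge $\gamma$, it reaches loss $\varepsilon$ with $O(\gamma^{-2}\log(1/\varepsilon))$ blocks, using thresholds that do not depend on $\gamma$. This holds for blocks that nearly vanish at the labels, as in learned iterative solvers. For the squared loss it extends to general blocks, provided that the weak learner nearly vanishes at the labels and the regularizer is adapted to a Gram matrix of the data. In the worst case, no choice of weights improves either bound by more than a constant factor.

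**Keywords:** Bregman Iterations, Residual Networks, Architecture Design, Inverse Scale Space, Boosting

## 1 Introduction

The depth of a neural network is usually fixed before anything is known about the difficulty of the task. Sparse-to-sparse training offers an alternative: provide a very large network, set almost all of it to zero, and let the optimizer activate what it needs. Bungert et al. (2022) realized this idea with linearized Bregman iterations (Yin et al., 2008) and observed that their algorithm LinBreg forms an autoencoder when trained for denoising. They proposed to study architecture design by this method, in particular with sparsity on residual connections. Their theorems concern the decay of the loss and convergence for strongly convex losses. They do not bound the size of the resulting network.

Such bounds are available from boosting, where one block is trained at a time and all earlier blocks are frozen (Huang et al., 2018; Nitanda and Suzuki, 2018). Freezing is central to those proofs. In end-to-end training, the input of a new block changes while that block is learning, and the sensitivity to earlier blocks can be exponential in the depth. It is therefore conceivable that the optimizer consumes many blocks without making progress.

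We show that a suitably weighted regularizer prevents this. Our **main contributions** are as follows.

- We prove that LinBreg activates the blocks in order, and that each activation forces a definite movement of the weights. The estimate does not involve the sensitivity of the network to earlier blocks (Propositions 1 and 2).
- Without any learnability assumption, we show that $O(\varepsilon^{-2})$ blocks suffice for averaged $\varepsilon$-stationarity with respect to appending a block (Theorem 1).
- Under a weak learning assumption with edge $\gamma$, we prove that LinBreg reaches loss $\varepsilon$ with $O(\gamma^{-2}(1+\nu/\sqrt\varepsilon)\log(1/\varepsilon))$ blocks, where $\nu$ measures the size of the blocks at the labels (Theorem 2). For the squared loss, and a weak learner that nearly vanishes at the labels, a data-dependent regularizer removes the factor containing $\nu$ (Theorem 3).
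- We prove that the orders $\varepsilon^{-2}$ and $\gamma^{-2}\log(1/\varepsilon)$ are optimal in the worst case, and that reversing the thresholds can make LinBreg fail at every depth (Section 4).

The step size and the noise have to be small relative to the smoothness of the network. The bounds on depth and training time are independent of this smoothness and of the number of available blocks.

Sections 1.1 and 1.2 present the algorithm and earlier work, and Sections 1.3 and 1.4 fix notation. Section 2 describes the growth mechanism, Section 3 contains the main theorems, and Section 4 shows that they are sharp. Proofs are collected in the appendix.

### 1.1 The Growth Algorithm in a Nutshell

Block $l$ has outer weights $a_l$ and inner weights $u_l$, and it is the identity when $a_l=0$. Given a norm $R$, convex sets $A$ and $U$ with indicator functions $\iota_A$ and $\iota_U$, and $\lambda>0$, we use the regularizer

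$$J(\theta)=\sum_{l=1}^N\Big(\lambda\sqrt l\,R(a_l)+\iota_A(a_l)+\iota_U(u_l)\Big).\tag{1.1}$$

> **Algorithm 1:** LinBreg (Bungert et al., 2022) with elastic net parameter $\delta=1$.
>
> Set $\theta_l^{(0)}=(0,u^0)$ for all $l$, and $v^{(0)}=\theta^{(0)}$.
>
> For $k=0,\dots,K-1$:
> 1. Draw a fresh batch $B^{(k)}$ and compute $g^{(k)}=\nabla L(\theta^{(k)};B^{(k)})$.
> 2. Set $v^{(k+1)}=v^{(k)}-\tau g^{(k)}$.
> 3. Set $\theta^{(k+1)}=\operatorname{prox}_J(v^{(k+1)})$.

We call $t=k\tau$ the *training time*. The algorithm has no growth schedule, auxiliary losses or weight decay. The only new ingredient is the weight $\sqrt l$ in (1.1).

### 1.2 Related Work

**Bregman learning.** Benning et al. (2021) prove convergence of linearized Bregman iterations to critical points of non-convex functions. Lunk et al. (2026) analyze a multilevel variant under a Polyak–Łojasiewicz-type condition. Osher et al. (2016) establish model selection for linear regression, and Heeringa et al. (2023) study a convex formulation for shallow networks. Fu et al. (2019) and Bungert et al. (2021) use Bregman iterations for architecture search, with experimental evidence on the resulting architectures.

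**Growing and pruning depth.** Practical methods add layers during training (Wen et al., 2020; Wu et al., 2020) or remove residual blocks by a sparsity penalty (Huang and Wang, 2018). These works do not show that the selected depth is close to the necessary one.

**Boosting and layerwise training.** The order $\gamma^{-2}\log(1/\varepsilon)$ is the classical number of boosting rounds (Freund, 1995). The closest predecessors of our results are Huang et al. (2018) and Nitanda and Suzuki (2018), who build residual networks by boosting. Daniely (2026) and Ren et al. (2026) learn deep hierarchical models layer by layer. All of these freeze earlier layers. We take the weak learning viewpoint from this literature. Our assumption is stronger than the classical one, since a single block must have an edge against all predictors.

**End-to-end training.** Convergence results for deep networks include the kernel regime (Du et al., 2019), mean-field and infinite-depth models (Lu et al., 2020; Barboni et al., 2022), and specific polynomial targets (Allen-Zhu and Li, 2023). There the depth is prescribed. To our knowledge, no earlier result shows that an end-to-end gradient method selects a depth of the optimal order.

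### 1.3 Preliminaries on Residual Networks

Let $(x,y)$ have distribution $\rho$, which may be a population or the uniform distribution on a training set. For $\theta_l=(a_l,u_l)\in A\times U$ we define

$$h_0=0,\qquad h_l=h_{l-1}+F(h_{l-1},x;u_l)\,a_l,\qquad f_\theta(x)=h_N.$$

Here $h_l\in\mathbb R^d$, $a_l\in\mathbb R^m$, and the matrix $F(h,x;u)\in\mathbb R^{d\times m}$ is continuously differentiable in $(h,u)$. Parameters carry the Euclidean norm and $F$ carries the operator norm. For a loss function $\ell$ we write

$$\mathcal L(\theta)=\mathbb E\,\ell(f_\theta(x),y),\qquad e(h,y)=-\nabla_h\ell(h,y).$$

The batch loss $L(\theta;B)$ is obtained by replacing $\mathbb E$ with the average $\mathbb E_B$ over $B$.

### 1.4 Preliminaries on Convex Analysis

Throughout, $A$ and $U$ are closed and convex, $u^0\in U$, and $R(a)\ge\|a\|$. We assume that there is a closed convex cone $\mathcal C$ with

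$$\{a\in\mathcal C:\|a\|\le1\}\subset A\subset\mathcal C.$$

For instance, $R$ can be the Euclidean norm or the $\ell_1$-norm, and $A$ can be a ball of radius at least one or the cube $[0,1]^m$. The function

$$R^\circ(v)=\max\{\langle v,a\rangle:a\in\mathcal C,\ R(a)\le1\}$$

is $1$-Lipschitz, and it decides whether a block is zero.

**Lemma 1 (Thresholding).** *Let $s>0$ and $a=\operatorname{prox}_{sR+\iota_A}(v)$. Then $a=0$ if and only if $R^\circ(v)\le s$. If $\|a\|<1$, then $R^\circ(v)\le s+\|a\|$.*

## 2 Bregmanized Growth of Residual Networks

### 2.1 An Inverse Scale Space in Depth

The residual branches of norm at most one that a new block can represent form the class

$$\mathcal F=\{(h,x)\mapsto F(h,x;u^0)a:\ a\in\mathcal C,\ R(a)\le1\}.$$

Appending the block $h\mapsto h+s\Phi(h,x)$ with $\Phi\in\mathcal F$ decreases the loss, at $s=0$, at the rate

$$\mathcal G(\theta,\Phi)=\mathbb E\,\big\langle e(f_\theta(x),y),\Phi(f_\theta(x),x)\big\rangle.$$

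We call this the *gain* of $\Phi$. Writing $f_k=f_{\theta^{(k)}}(x)$, the observed gains are accumulated in the vector

$$q^{(k)}=\tau\sum_{i<k}\mathbb E_{B^{(i)}}\big[F(f_i,x;u^0)^\top e(f_i,y)\big].$$

With $\min\emptyset=\infty$, define

$$k_l=\min\{k:R^\circ(q^{(k)})>\lambda\sqrt l\},\qquad n_k=\#\{l\le N:k_l\le k\}.$$

Note that $1\le k_1\le k_2\le\dots$.

**Proposition 1 (Ordered growth).** *For $k\le k_l$ we have $v_l^{(k)}=(q^{(k)},u^0)$, and for $k<k_l$ we have $\theta_l^{(k)}=(0,u^0)$. Block $l$ first becomes non-zero at iteration $k_l$.*

Thus exactly the first $n_k$ blocks have been used by iteration $k$. All others share one subgradient variable, so only one of them needs to be stored. Moreover, for any $D\le N$ and $k<k_D$, the iterates agree with those of the network that has only $D$ blocks.

### 2.2 The Price of a New Block

We now state the assumptions on the loss and the blocks.

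**Assumption 1 (Loss function).** For almost every $y$, the function $\ell(\cdot,y)$ is non-negative, has a $1$-Lipschitz gradient, and satisfies $\ell(0,y)\le\frac12$.

This implies $\|e\|^2\le2\ell$. It covers the squared loss $\frac12\|h-y\|^2$ with $\|y\|\le1$ and a rescaled cross-entropy loss.

**Assumption 2 (Blocks).** There are $\kappa\ge1$ and $\nu\ge0$ such that, with $\omega(h)=\nu+\|e(h,y)\|$,

$$\|F(h,x;u)\|\le\kappa\,\omega(h),\tag{2.1}$$

$$\|F(h',x;u^0)-F(h,x;u)\|\le\kappa\|h'-h\|+\kappa\,\omega(h)\|u-u^0\|\tag{2.2}$$

for almost every $(x,y)$, all $h,h'$, and all $u\in U$ with $\|u-u^0\|\le1$.

**Example 1 (Two-layer blocks).** Consider $h\mapsto h+W\varphi(Vz(h,x))$ with outer weights $W$ and inner weights $V$ of operator norm at most one. Let the activation $\varphi$ be smooth and $1$-Lipschitz with $\varphi(0)=0$. Let $z$ be smooth and $1$-Lipschitz in $h$. Then Assumption 2 holds with $\kappa=1$ whenever $\|z(h,x)\|\le\omega(h)$. This includes the following cases.

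- *Standard residual blocks.* For the squared loss, $z=(h,x,1)$ and $\|x\|\le1$, one can take $\nu=2$.
- *Normalized blocks.* If $\|z\|\le\nu$ everywhere, any loss from Assumption 1 is allowed.
- *Learned iterative solvers.* For the squared loss, let $z$ be the residual of an equation that the label solves up to noise, as in Hsieh et al. (2019). Then $\nu$ is a bound on $\|z(y,x)\|$, and $\nu=0$ for exact data.

The next estimate is the core of the paper. It holds for every step size and every sequence of batches. Put $\Delta^{(i)}=\theta^{(i+1)}-\theta^{(i)}$ and

$$S_k=\tau\sum_{i<k}\mathbb E_{B^{(i)}}\big[\omega(f_i)\,\|e(f_i,y)\|\big].$$

**Proposition 2 (Growth inequality).** *Let Assumptions 1 and 2 hold. If an integer $n$ satisfies $n_k\ge n\ge\max\{2,\lambda^2\}$, then*

$$\lambda n^{3/2}\le32\kappa^2\,(n+S_k)\bigg(\sum_{i<k}\|\Delta^{(i)}\|+\Big(n\sum_{i<k}\|\Delta^{(i)}\|^2\Big)^{1/2}\bigg).\tag{2.3}$$

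The proof compares the last active block with the first inactive one. When the former is activated, both have the same subgradient. While it remains near its initialization, they also receive almost the same gradients, however the earlier blocks move. Hence the next threshold cannot be reached unless the last active block has moved away from its initialization.

## 3 Analysis of the Selected Depth

To bound the right-hand side of (2.3) we use smoothness and bounded variance, as in Bungert et al. (2022).

**Assumption 3 (Smoothness and variance).** For the network with $D$ blocks, $\mathcal L$ can be differentiated under the expectation, and $\nabla\mathcal L$ is $\beta_D$-Lipschitz on $(A\times U)^D$. For every $\theta$ in this set, a random batch $B$ satisfies

$$\mathbb E\big[\|\nabla L(\theta;B)-\nabla\mathcal L(\theta)\|^2+|L(\theta;B)-\mathcal L(\theta)|^2\big]\le\sigma_D^2.$$

Each theorem below specifies a depth $D$, uses Assumption 3 only for this depth, and requires

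$$N\ge D,\qquad \tau\le1/\max\{\beta_D,D\}.\tag{3.1}$$

We write $T=K\tau$ for the total training time. Full-batch training corresponds to $\sigma_D=0$.

### 3.1 Growth without Learnability Assumptions

**Theorem 1 (Depth and stationarity).** *Let $\lambda>0$, $T\ge1$, and*

$$c=\max\{\lambda^2,\ 4(1+\nu),\ 2^{16}\kappa^4/\lambda^2\},\qquad D=\lfloor cT\rfloor+1.$$

*Suppose that Assumptions 1–3 and (3.1) hold. With probability at least $1-2T\sigma_D^2$, every $k\le K$ with $t=k\tau\ge1$ satisfies*

$$n_k\le ct,\qquad\sup_{\Phi\in\mathcal F}\ \frac1k\sum_{i<k}\mathcal G(\theta^{(i)},\Phi)\le\frac{1+\lambda\sqrt{2c}}{\sqrt t}.$$

For fixed $\lambda$, $\kappa$ and $\nu$, the averaged gain thus falls below $\varepsilon$ with $O(\varepsilon^{-2})$ blocks in use.

**Remark 1 (Post-processing).** If $\ell$ is convex in $h$, appending $\mathrm{id}+\Phi$ lowers the loss by at most $\mathcal G(\theta,\Phi)$. Hence no fixed $\Phi\in\mathcal F$ improves a uniformly chosen iterate by more than $O(t^{-1/2})$ in expectation. Błasiok et al. (2023) relate optimality under post-processing to calibration. Theorem 1 makes no such claim for the last iterate.

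### 3.2 Global Convergence at Logarithmic Depth

**Assumption 4 (Weak learner).** For given $\varepsilon\in(0,\frac12]$, there are $\gamma\in(0,1]$ and $\Phi_*\in\mathcal F$ such that

$$\mathcal G(\theta,\Phi_*)\ge\gamma\,\mathcal L(\theta)\quad\text{for all feasible }\theta\text{ with }\mathcal L(\theta)>\varepsilon.$$

We write $\Phi_*=F(\cdot,\cdot\,;u^0)a_*$ with $a_*\in\mathcal C$ and $R(a_*)\le1$. The algorithm does not know $\Phi_*$.

**Example 2 (Implicitly defined labels).** Take the squared loss. Suppose that $-\Phi_*(\cdot,x)$ is $\gamma$-strongly monotone and $\mathbb E\|\Phi_*(y,x)\|^2\le\gamma^2\varepsilon/2$. Then

$$\mathcal G(\theta,\Phi_*)\ge2\gamma\mathcal L(\theta)-\gamma\sqrt{\varepsilon\mathcal L(\theta)},$$

so Assumption 4 holds. For example, $y$ may minimize a strongly convex energy whose negative gradient belongs to $\mathcal F$ after scaling. A single block has to express the equation for the label, but it need not express the solution map $x\mapsto y$.

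**Theorem 2 (Depth under weak learnability).** *There is a universal constant $C$ with the following property. Put*

$$\chi=1+\frac{\nu}{\sqrt\varepsilon},\qquad\lambda=\kappa^2\sqrt{\frac{\log(2/\varepsilon)}{\chi}},$$

$$D=\Big\lceil\frac{C\kappa^4\chi}{\gamma^2}\log\frac2\varepsilon\Big\rceil,\qquad T\ge\frac{C\kappa^4}{\gamma^2\varepsilon}\log\frac2\varepsilon.$$

*Suppose that Assumptions 1–4 and (3.1) hold. With probability at least $1-T\sigma_D^2/\varepsilon$, there is an iteration $k<K$ with*

$$\mathcal L(\theta^{(k)})\le\varepsilon\qquad\text{and}\qquad n_k<D.$$

If $\nu\le\sqrt\varepsilon$, the depth is $O(\kappa^4\gamma^{-2}\log(1/\varepsilon))$. We have not optimized $C$.

**Remark 2 (Adaptivity).** The regularizer does not depend on $\gamma$. For $\kappa=\chi=1$, consecutive thresholds near the depth $l=\gamma^{-2}\log(2/\varepsilon)$ differ by about $\gamma/2$, whatever $\gamma$ is. This is the reason for the weight $\sqrt l$: a single regularizer provides the appropriate spacing for tasks of every difficulty.

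### 3.3 Logarithmic Depth for General Blocks

For standard residual blocks $\nu$ is of order one, and Theorem 2 loses a factor $\varepsilon^{-1/2}$. This loss comes from directions in parameter space that move a prediction which is already correct. A change of the convex regularizer slows these directions down.

Let $\Sigma$ be a positive semidefinite matrix with

$$F(y,x;u^0)^\top F(y,x;u^0)\preceq\Sigma\quad\text{almost surely}.\tag{3.2}$$

Put $H=(I+\Sigma/\varepsilon)^{1/2}$, keep $\chi=1+\nu/\sqrt\varepsilon$, and define

$$J^\Sigma(\theta)=\sum_{l=1}^N\Big(\lambda\sqrt l\,\|Ha_l\|+\frac{\langle a_l,\Sigma a_l\rangle}{2\varepsilon}+\frac{\chi^2-1}{2}\|u_l-u^0\|^2+\iota_A(a_l)+\iota_U(u_l)\Big).$$

The quadratic terms are the same in every block, and they also slow down the inner weights. They change the Bregman geometry and are not added to the loss.

**Theorem 3 (General blocks).** *Let $\ell$ be the squared loss, let Assumptions 1, 2 and 4 hold with arbitrary $\nu$, and let $\Sigma$ satisfy (3.2) and $\langle a_*,\Sigma a_*\rangle\le\varepsilon$. Choose $\lambda$, $D$ and $T$ by the formulas of Theorem 2 with $(2\kappa,2,\gamma/2)$ in place of $(\kappa,\chi,\gamma)$, so that*

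$$D=\big\lceil128\,C\kappa^4\gamma^{-2}\log(2/\varepsilon)\big\rceil.$$

*Suppose that Assumption 3 and (3.1) hold. With probability at least $1-T\sigma_D^2/\varepsilon$, Algorithm 1 with regularizer $J^\Sigma$ reaches loss at most $\varepsilon$ within time $T$, having used fewer than $D$ blocks.*

**Remark 3 (Choice of $\Sigma$).** For a finite training set, the Gram matrix

$$\Sigma=\sum_{(x,y)}F(y,x;u^0)^\top F(y,x;u^0)$$

satisfies (3.2). If the labels solve the unknown equation $\Phi_*(y,x)=0$, then $\Sigma a_*=0$ automatically.

### 3.4 Iterations and Samples

The preceding results bound depth and training time. The numbers of iterations and samples also involve $\beta_D$ and $\sigma_D$.

**Proposition 3 (Cost).** *Let Assumption 1 hold, and let batches consist of independent samples. Suppose that the block map $\Psi(h,a,u)=h+F(h,x;u)a$ is twice continuously differentiable and that, for some $M,\mu\ge1$,*

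$$\|\Psi(0,a,u)\|\le M,\quad\|\partial_h\Psi\|\le\mu,\quad\max\{\|\partial_{(a,u)}\Psi\|,\|\mathrm D^2\Psi\|\}\le M(1+\|h\|)^2$$

*on $\mathbb R^d\times A\times U$, uniformly in $x$. Then Assumption 3 holds with*

$$\beta_D=2Z^{10},\qquad\sigma_D^2=2Z^8/|B|,\qquad Z=1+MD\mu^D.$$

These hypotheses hold in Example 1 if $A$ and $\varphi''$ are bounded and $z$ is affine in $h$.

Fix $\kappa$, $M$, $\mu$ and the success probability. When the depth is logarithmic, Proposition 3 makes the numbers of iterations and samples polynomial in $1/\varepsilon$ for each fixed $\gamma$, with an exponent that grows with $\gamma^{-2}$. For non-expansive blocks, that is $\mu=1$, they are polynomial in both $1/\varepsilon$ and $1/\gamma$.

## 4 Lower Bounds and the Order of Growth

### 4.1 Optimality of the Depth

The following bounds hold for all weights, and hence for all training algorithms. They use the standard rotation example for forward iterations of monotone operators.

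**Theorem 4 (Lower bounds).** *For every $\gamma\in(0,\frac12]$ there is a problem with squared loss that satisfies Assumptions 1–4 with $\kappa=1$, $\nu=0$, edge $\gamma$ and every $\varepsilon$, and for which the following statements hold.*

1. *Every network with loss at most $\varepsilon$ has at least $\frac1{2\gamma^2}\log\frac1{2\varepsilon}$ non-zero blocks.*
2. *Every network with fewer than $\frac1{2\gamma^2}$ non-zero blocks satisfies $\mathcal G(\theta,\Phi_*)>\gamma/2$.*

For $\varepsilon\le\frac14$, the first statement matches Theorem 3, and Theorem 2 with $\nu\le\sqrt\varepsilon$. Taking $\gamma=2\varepsilon$ in the second shows that an averaged gain of at most $\varepsilon$ can require $1/(8\varepsilon^2)$ blocks, which matches Theorem 1.

### 4.2 Why the Thresholds Increase

With equal thresholds, all blocks are activated in the same iteration and no depth is selected. With decreasing thresholds, even convergence can fail.

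**Proposition 4 (Reversed thresholds).** *There is a scalar problem that satisfies Assumptions 1–4 with $\kappa=3$, $\nu=0$, $\gamma=\frac12$ and every $\varepsilon$, and has the following property. For every $N$ and every $\tau\le\frac14$, LinBreg with thresholds $\sqrt{N+1-l}$ in place of $\lambda\sqrt l$ satisfies $\mathcal L(\theta^{(k)})\ge\frac18$ for all $k$.*

In particular, Assumption 4 does not exclude traps in the training landscape. The convergence in Theorem 2 depends on the path that the regularizer selects.

## 5 Conclusion

We showed that LinBreg, with thresholds proportional to the square root of the layer index, selects the depth of a residual network while training it end to end. Under the conditions of Theorem 3, or of Theorem 2 with $\nu\le\sqrt\varepsilon$, the selected depth has the order known from boosting, and this order is optimal in the worst case. This gives a rigorous instance of the architecture design proposed by Bungert et al. (2022).

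Several questions remain open. First, our optimality is a worst-case statement, and on a particular task a shallower network may exist. Second, we do not know whether the factor $1+\nu/\sqrt\varepsilon$ is necessary for the plain regularizer (1.1). Third, our blocks share their initialization and act on the prediction. Independent initializations, hidden states and the selection of widths would all be needed to explain the emergence of autoencoders.

## Appendix A. Proofs from Sections 1 and 2

**Proof of Lemma 1.** The proximal point $a\in A$ is characterized by

$$\langle v-a,a'-a\rangle\le s\big(R(a')-R(a)\big)\quad\text{for all }a'\in A.$$

If $R^\circ(v)\le s$, then $a=0$ satisfies this condition, because $A\subset\mathcal C$.

Now suppose that $\|a\|<1$, and let $z\in\mathcal C$ with $R(z)\le1$. For small $\alpha>0$, the point $a'=a+\alpha z$ belongs to $A$. The characterization and the triangle inequality give $\langle v-a,z\rangle\le s$. Since $\|z\|\le1$, it follows that $R^\circ(v)\le s+\|a\|$. The case $a=0$ gives the remaining implication. ∎

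**Proof of Proposition 1.** We prove the formula for $v_l^{(k)}$ by induction on $k$, simultaneously for all $l$. It holds at $k=0$.

Suppose that it holds at iteration $k$, and let $k<k_l$. For each $j\ge l$ we have $k<k_j$. Hence $v_j^{(k)}=(q^{(k)},u^0)$ and $R^\circ(q^{(k)})\le\lambda\sqrt j$. Lemma 1 gives $\theta_j^{(k)}=(0,u^0)$.

All blocks from $l$ onward are therefore identity maps, and block $l$ receives the input $f_k$. The batch gradient in $u_l$ vanishes, and the batch gradient in $a_l$ equals $-\mathbb E_{B^{(k)}}[F(f_k,x;u^0)^\top e(f_k,y)]$. Thus $v_l^{(k+1)}=(q^{(k+1)},u^0)$, which completes the induction. At $k=k_l$, Lemma 1 gives $a_l^{(k)}\ne0$. ∎

**Proof of Proposition 2.** Put $b=\lambda/(2\sqrt n)\le\frac12$. For $1\le l<n$ we have $\lambda\sqrt{l+1}-\lambda\sqrt l\ge b$ and $k_{l+1}\le k$. Let $I_l=\{k_l,\dots,k_{l+1}-1\}$, which may be empty, and define

$$r_l=\max_{i\le k_{l+1}}\|\theta_l^{(i)}-\theta_l^{(0)}\|,\qquad s_l=\tau\sum_{i\in I_l}\mathbb E_{B^{(i)}}\big[\omega(f_i)\|e(f_i,y)\|\big].$$

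We claim that

$$b\le4\kappa^2r_l(1+s_l).\tag{A.1}$$

This is immediate if $r_l>1/(2\kappa)$, so assume $r_l\le1/(2\kappa)$.

Fix $i\in I_l$ and a sample, and let $h$ be the input of block $l$. By Proposition 1, all later blocks are identity maps. Thus $f_i=h+F(h,x;u_l^{(i)})a_l^{(i)}$, and (2.1) yields

$$\|f_i-h\|\le\kappa r_l\,\omega(h)\le\tfrac12\omega(h).$$

Since $\omega$ is $1$-Lipschitz, $\omega(h)\le2\omega(f_i)$. By (2.2),

$$\|F(f_i,x;u^0)-F(h,x;u_l^{(i)})\|\le(\kappa^2+\kappa)r_l\,\omega(h)\le4\kappa^2r_l\,\omega(f_i).\tag{A.2}$$

Let $w^{(i)}$ be the component of $v^{(i)}$ that belongs to $a_l$. We have $w^{(k_l)}=q^{(k_l)}$, and for $i\in I_l$,

$$w^{(i+1)}-w^{(i)}=\tau\,\mathbb E_{B^{(i)}}\big[F(h,x;u_l^{(i)})^\top e(f_i,y)\big].$$

Comparing with the increments of $q$ and using (A.2) gives

$$\|w^{(k_{l+1})}-q^{(k_{l+1})}\|\le4\kappa^2r_ls_l.$$

Moreover, $\|a_l^{(k_{l+1})}\|\le r_l<1$, so Lemma 1 gives $R^\circ(w^{(k_{l+1})})\le\lambda\sqrt l+r_l$. Consequently,

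$$\lambda\sqrt{l+1}<R^\circ(q^{(k_{l+1})})\le\lambda\sqrt l+r_l+4\kappa^2r_ls_l,$$

which proves (A.1).

The sets $I_l$ are disjoint, so $\sum_ls_l\le S_k$. Taking square roots in (A.1), summing, and applying the Cauchy–Schwarz inequality, we find

$$\frac{\lambda n^{3/2}}8\le b(n-1)^2\le4\kappa^2(n+S_k)\sum_{l<n}r_l.$$

Block $l$ equals its initialization through iteration $k_l-1$. Hence

$$r_l\le\|\Delta_l^{(k_l-1)}\|+\sum_{i\in I_l}\|\Delta^{(i)}\|.$$

Since distinct blocks occupy distinct coordinates, $\sum_{l<n}\|\Delta_l^{(k_l-1)}\|^2\le\sum_{i<k}\|\Delta^{(i)}\|^2$. Another application of the Cauchy–Schwarz inequality bounds $\sum_lr_l$ by the last factor in (2.3). ∎

## Appendix B. Proofs from Section 3

We run the algorithm on the network with exactly $D$ blocks. In each proof we show that its last block remains inactive at all iterations covered by the conclusion. By Proposition 1, the conclusion then transfers to every $N\ge D$.

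Write $\mathcal L_i=\mathcal L(\theta^{(i)})$ and

$$\zeta_i^2=\|g^{(i)}-\nabla\mathcal L(\theta^{(i)})\|^2+|L(\theta^{(i)};B^{(i)})-\mathcal L_i|^2.$$

For $0<\eta\le\frac12$, let $\Omega_\eta$ be the event $\tau\sum_{i<K}\zeta_i^2\le\eta$. By Markov's inequality, it has probability at least $1-T\sigma_D^2/\eta$.

The first estimate below is a pathwise form of the loss decay in Bungert et al. (2022).

**Lemma 2 (Basic estimates).** *Under Assumptions 1–3 and (3.1),*

$$\mathcal L_{i+1}+\frac{\|\Delta^{(i)}\|^2}{4\tau}\le\mathcal L_i+\tau\zeta_i^2.\tag{B.1}$$

*On $\Omega_\eta$, for $k\le K$ and $t=k\tau$,*

$$\mathcal L_k\le1,\qquad\sum_{i<k}\|\Delta^{(i)}\|^2\le4\tau,\qquad\tau\sum_{i<k}\zeta_i\le\sqrt{t\eta}.\tag{B.2}$$

*If also $n_k<D$, then every $\Phi\in\mathcal F$ satisfies*

$$\tau\sum_{i<k}\mathcal G(\theta^{(i)},\Phi)\le\lambda\sqrt{n_k+1}+\sqrt{t\eta}.\tag{B.3}$$

**Proof.** Since $v^{(i)}-\theta^{(i)}\in\partial J(\theta^{(i)})$, monotonicity of $\partial J$ gives $-\tau\langle g^{(i)},\Delta^{(i)}\rangle\ge\|\Delta^{(i)}\|^2$. Smoothness therefore implies

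$$\mathcal L_{i+1}-\mathcal L_i\le-\frac{\|\Delta^{(i)}\|^2}\tau+\zeta_i\|\Delta^{(i)}\|+\frac{\beta_D}2\|\Delta^{(i)}\|^2.$$

Using $\beta_D\le1/\tau$ and $\zeta_i\|\Delta^{(i)}\|\le\tau\zeta_i^2+\|\Delta^{(i)}\|^2/(4\tau)$ gives (B.1). Summation, together with $\mathcal L\ge0$ and $\mathcal L_0+\eta\le1$, gives the first two estimates in (B.2). The third follows from the Cauchy–Schwarz inequality.

Now let $n_k<D$ and $\Phi=F(\cdot,\cdot\,;u^0)a$ with $a\in\mathcal C$ and $R(a)\le1$. For $i<k$, block $D$ is inactive, so

$$\mathcal G(\theta^{(i)},\Phi)=-\langle\nabla_{a_D}\mathcal L(\theta^{(i)}),a\rangle\le\tau^{-1}\langle q^{(i+1)}-q^{(i)},a\rangle+\zeta_i.$$

Summing and using $R^\circ(q^{(k)})\le\lambda\sqrt{n_k+1}$ proves (B.3). ∎

Since $D\tau\le1$, Proposition 2 and (B.2) imply that on $\Omega_\eta$,

$$\lambda n^{3/2}\le32\kappa^2(n+S_k)\Big(2+\sum_{i<k}\|\Delta^{(i)}\|\Big)\quad\text{if }n_k\ge n\ge\max\{2,\lambda^2\}.\tag{B.4}$$

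**Proof of Theorem 1.** We work on $\Omega_{1/2}$ and fix $k\le K$ with $t=k\tau\ge1$. By (B.2),

$$2+\sum_{i<k}\|\Delta^{(i)}\|\le2+2\sqrt t\le4\sqrt t,\qquad\tau\sum_{i<k}L(\theta^{(i)};B^{(i)})\le2t.$$

The inequality $\|e\|^2\le2\ell$ gives $(\nu+\|e\|)\|e\|\le\nu/2+(\nu+2)\ell$. Hence $S_k\le4(1+\nu)t\le ct$.

Suppose that $n_k>ct$. Then (B.4) applies with $n=n_k$ and gives

$$\lambda n_k^{3/2}\le256\kappa^2n_k\sqrt t.$$

This implies $n_k\le2^{16}\kappa^4t/\lambda^2\le ct$, a contradiction. Thus $n_k\le ct<D$. Since $n_k+1\le2ct$, dividing (B.3) by $t$ finishes the proof. ∎

**Proof of Theorem 2.** We take $C=2^{37}$ and work on $\Omega_\varepsilon$. Set

$$E=\log\frac2\varepsilon,\qquad D_0=\frac{\kappa^4\chi E}{\gamma^2},\qquad\bar\Lambda=\frac{\lambda\sqrt D}\gamma.$$

Then $E\ge1$, $\lambda^2\le D_0$, and $CD_0\le D\le2CD_0$. Substituting the value of $\lambda$ gives

$$\gamma^{-2}\le\bar\Lambda\le2^{19}\kappa^4E\gamma^{-2},\qquad\chi\bar\Lambda=\sqrt{D_0D}.\tag{B.5}$$

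Let $k$ be the first iteration at which $\mathcal L_k\le\varepsilon$, or $n_k=D$, or $k=K$. We show that $n_k<D$ and $k<K$, which proves the theorem. The case $k=0$ is trivial, so let $k\ge1$. For $j\le k$, put

$$\Lambda_j=\tau\sum_{i<j}\mathcal L_i\ \ge\ j\tau\varepsilon.$$

*Step 1: The accumulated loss.* As in the perceptron argument of Novikoff (1962), we test the accumulated gradients against the weak learner. Assumption 4 and (B.3) at iteration $k-1$ give

$$\gamma\Lambda_{k-1}\le\lambda\sqrt D+\sqrt{\Lambda_{k-1}}\le\gamma\bar\Lambda+\frac\gamma2\Lambda_{k-1}+\frac1{2\gamma}.$$

Since $\tau\mathcal L_{k-1}\le1$, it follows from (B.5) that

$$\Lambda_k\le2\bar\Lambda+\gamma^{-2}+1\le4\bar\Lambda.$$

In particular, $k\tau\le4\bar\Lambda/\varepsilon<T$, so $k<K$.

*Step 2: The quantity $S_k$.* By Young's inequality, $(\nu+\|e\|)\|e\|\le\chi(\varepsilon+2\ell)$. Together with (B.2) and (B.5), this yields

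$$S_k\le\chi\big(3\Lambda_k+2\sqrt{\Lambda_k}\big)\le16\chi\bar\Lambda=16\sqrt{D_0D}\le D.$$

*Step 3: The path length.* Define

$$W_i=\mathcal L_i+\varepsilon+\tau\sum_{j=i}^{K-1}\zeta_j^2.$$

By (B.1), $\|\Delta^{(i)}\|^2\le4\tau(W_i-W_{i+1})$. We also have $W_0\le2$, $W_k\ge\varepsilon$, and $W_i\le3\mathcal L_i$ for $i<k$. The inequality $1-s\le-\log s$ gives

$$\sum_{i<k}\frac{W_i-W_{i+1}}{W_i}\le\log\frac{W_0}{W_k}\le E.$$

By the Cauchy–Schwarz inequality,

$$\sum_{i<k}\|\Delta^{(i)}\|\le2\Big(\tau\sum_{i<k}W_i\Big)^{1/2}E^{1/2}\le2\sqrt{12\bar\Lambda E}\le7\sqrt{\bar\Lambda E}.$$

*Step 4: The last block is inactive.* Suppose that $n_k=D$. Insert Steps 2 and 3 into (B.4) with $n=D$. Since $\bar\Lambda E\ge1$, we obtain

$$\lambda\sqrt D\le576\kappa^2\sqrt{\bar\Lambda E}=576\kappa^2\Big(\frac{\lambda\sqrt D\,E}\gamma\Big)^{1/2}.$$

Therefore

$$D\le576^4\,\frac{\kappa^8E^2}{\gamma^2\lambda^2}=576^4D_0<CD_0,$$

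which contradicts the definition of $D$. ∎

**Proof of Theorem 3.** Introduce the variables $\tilde a_l=Ha_l$ and $\tilde u_l=\chi(u_l-u^0)$. The iterates of Algorithm 1 satisfy

$$\theta^{(k)}=\arg\min_\theta\Big\{J^\Sigma(\theta)+\tfrac12\|\theta-\theta^{(0)}\|^2+\tau\sum_{i<k}\langle g^{(i)},\theta\rangle\Big\}.$$

On the feasible set, the first two terms add up to

$$\sum_l\lambda\sqrt l\,\|\tilde a_l\|+\tfrac12\|\tilde\theta\|^2.$$

The linear terms transform by the chain rule. Hence $\tilde\theta^{(k)}$ is the sequence produced by Algorithm 1 with a regularizer of the form (1.1), the Euclidean norm in place of $R$, and the blocks

$$\tilde F(h,x;\tilde u)=F(h,x;u^0+\tilde u/\chi)H^{-1}.$$

We check the hypotheses of Theorem 2 for this problem.

Since $\|H^{-1}\|\le1$, the set $HA$ and the cone $H\mathcal C$ satisfy the inclusions of Section 1.4. The affine map $\tilde\theta\mapsto\theta$ is non-expansive, so Assumption 3 holds with the same constants.

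Put $\tilde\omega(h)=\sqrt\varepsilon+\|h-y\|$. Because $\omega(h)/\chi\le\tilde\omega(h)$, inequality (2.2) holds for $\tilde F$ with $\tilde\omega$ in place of $\omega$. By (3.2), $\|\tilde F(y,x;0)\|\le\sqrt\varepsilon$. Applying (2.2) with $h'=y$ therefore gives, for $\|\tilde u\|\le1$,

$$\|\tilde F(h,x;\tilde u)\|\le\sqrt\varepsilon+\kappa\|h-y\|+\kappa\tilde\omega(h)\le2\kappa\,\tilde\omega(h).$$

Thus Assumption 2 holds with constants $2\kappa$ and $\sqrt\varepsilon$. The corresponding value of $\chi$ is $2$.

Finally,

$$\|Ha_*\|^2=\|a_*\|^2+\langle a_*,\Sigma a_*\rangle/\varepsilon\le2.$$

Hence $\Phi_*/2$ belongs to the class $\mathcal F$ of the transformed problem, and Assumption 4 holds with edge $\gamma/2$. Theorem 2 now applies. ∎

**Proof of Proposition 3.** The recursion $\|h_l\|\le\mu\|h_{l-1}\|+M$ gives $1+\|h_l\|\le Z$. Denote derivatives in a unit direction of parameter space by dots. The chain rule gives

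$$\|\dot h_l\|\le\mu\|\dot h_{l-1}\|+MZ^2,\qquad\|\ddot h_l\|\le\mu\|\ddot h_{l-1}\|+MZ^2(1+\|\dot h_{l-1}\|)^2.$$

It follows that $1+\|\dot h_l\|\le Z^3$ and $\|\ddot h_l\|\le Z^9$. The Jacobian of $\theta\mapsto f_\theta(x)$ is therefore bounded by $Z^3$ and is $Z^9$-Lipschitz on the convex feasible set.

Assumption 1 gives $\|e(f_\theta(x),y)\|\le Z$ and $\ell(f_\theta(x),y)\le Z^2/2$. The gradient of a sample loss is thus bounded by $Z^4$ and is Lipschitz with constant $Z^{10}+Z^6$. These bounds justify differentiation under the expectation and give $\beta_D$. Independence of the samples gives $\sigma_D$. ∎

## Appendix C. Proofs from Section 4

Both constructions use a single data point, the squared loss, $m=1$, $R=|\cdot|$, and no inner weights. The blocks are smooth and $A$ is compact, so Assumption 3 holds with $\sigma_D=0$.

**Proof of Theorem 4.** Let $y=(1,0)\in\mathbb R^2$ and $A=[-1,1]$. Let $Q$ be the rotation by the angle $\arccos\gamma$, and put $F(h)=Q(y-h)$. Assumption 2 holds with $\kappa=1$ and $\nu=0$. For $\Phi_*=F$ we have

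$$\mathcal G(\theta,\Phi_*)=\gamma\|y-f_\theta\|^2=2\gamma\mathcal L(\theta),$$

so Assumption 4 holds. For any real weight $a_l$,

$$\|y-h_l\|^2=(1-2\gamma a_l+a_l^2)\|y-h_{l-1}\|^2\ge(1-\gamma^2)\|y-h_{l-1}\|^2.$$

A network with $n$ non-zero blocks therefore satisfies $2\mathcal L(\theta)\ge(1-\gamma^2)^n$. The first statement follows from $1-\gamma^2\ge\exp(-2\gamma^2)$, and the second from $(1-\gamma^2)^n\ge1-n\gamma^2$. ∎

**Proof of Proposition 4.** Let $y=1$, $A=[0,1]$, and

$$F(h)=(1-h)\Big(\frac12-\frac14\tanh6h\Big).$$

We have $|F(h)|\le|1-h|$, $|F'|\le3$, and $(1-h)F(h)\ge\frac14(1-h)^2$. This verifies Assumptions 2 and 4. Moreover, $F(0)=\frac12$ and $F'(0)=-2$.

Suppose that blocks $1,\dots,N-1$ are zero at all iterations $i\le k$. At these iterations,

$$a_N^{(i)}=\min\{(v_N^{(i)}-1)_+,1\},\qquad f_i=\tfrac12a_N^{(i)}\le\tfrac12.$$

The increment of $v_N$ is $\tau(1-f_i)/2\in(0,\frac18]$. For $l<N$, the increment of $v_l$ is $1-2a_N^{(i)}$ times that of $v_N$.

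Hence $v_l^{(k+1)}$ is at most a left Riemann sum, with mesh at most $\frac18$, of the function $\psi(s)=(1-2(s-1)_+)_+$ on $[0,\infty)$. This function decreases from $1$ to $0$ and has integral $\frac54$. Thus

$$v_l^{(k+1)}\le\frac54+\frac18<\sqrt2.$$

Every block $l<N$ has threshold at least $\sqrt2$, and negative weights are excluded, so these blocks are zero at iteration $k+1$ as well. By induction they are zero forever. Therefore $f_k\le\frac12$ and $\mathcal L(\theta^{(k)})\ge\frac18$ for all $k$. ∎
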